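# Efficiency bounds for inference on weak homophily from covariate-blind network embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mele, Hao, Cape and Priebe estimate the effect $\beta$ of a binary nodal covariate in a stochastic blockmodel by embedding the network first and consulting the covariate afterwards. We bound what any procedure with this order of operations can achieve near $\beta=0$. For $n$ nodes, a fixed number of blocks and any network summary of $M\gg n$ bits, we derive an asymptotic power envelope for tests of no homophily. In sparse networks with recoverable blocks and non-vanishing average degree, the envelope is attained, constant included. The optimal summary, tuned to the null parameters, consists of the block labels, the degrees and a partial list of edges.

If the summary is much shorter than the entropy of the network and the covariate has prevalence $b$ in every block, the efficiency relative to the full data is asymptotically at most $2\mu^2/(1+\mu^2)$, where $\mu=2b-1$. For a balanced covariate this is zero, so no such embedding can attain the rate of the spectral central limit theorem uniformly in $\beta$.

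## 1. Introduction

### 1.1. Motivation

A large network is often reduced to a few coordinates per node before any nodal attribute is examined. The tests of network dependence in Fosdick and Hoff (2015) and Lee et al. (2019) work this way. So does the homophily estimator of Mele, Hao, Cape and Priebe (2019), henceforth MHCP. They compute the adjacency spectral embedding, cluster its rows, and use the covariate only to label and weight the clusters.

MHCP prove a central limit theorem for their estimator, after recentering, at rate $n\sqrt{\rho_n}$, where $\rho_n$ is the order of the link probabilities. This is also the rate when the blocks are observed, which suggests that embedding first costs little. Their argument, however, needs the network to reveal the covariate groups, and the groups merge as $\beta$ approaches zero. Small values of $\beta$ are the ones that determine the local power of a test for homophily.

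One might hope to repair this with more eigenvectors, another graph matrix, a nonlinear embedding or a better second stage. We determine how much such repairs can achieve.

### 1.2. Overview of the contributions

We keep the model of MHCP, with one binary covariate and a fixed number of blocks. The first stage may compute any function of the network with $M\gg n$ bits of output, but it does not see the covariate. The second stage is unrestricted.

First, we give an explicit information bound $\overline J_n$ for inference near $\beta=0$, valid whenever the expected number of links diverges (Theorem 1). It has two terms. One is the information in the degrees, which is cheap to store. The other is the value of a knapsack problem in which each dyad has a price in bits.

Second, we show that the bound is exact when $\rho_n\to0$, $n\rho_n\ge1$ and the blocks can be recovered (Theorem 2 and Corollary 2). It is attained by storing the blocks and degrees and spending the remaining bits on a list of edges, in an order tuned to the null parameters. For this task no embedding, spectral or otherwise, is asymptotically better than such a list of the same length. In dense networks our two bounds agree up to a constant factor.

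Third, we consider procedures that use a balanced covariate only through its counts in a fixed number of clusters, as the MHCP estimators do. If $n\rho_n\ge\log n$, their uniform rate is at most $\sqrt{n\rho_n}$, even when they keep the entire network (Theorem 3). This is slower than the pointwise rate by a factor $\sqrt n$.

The closest earlier work concerns inference under communication constraints (Ahlswede and Csiszár, 1986; Zhang and Berger, 1988; Sahasranand and Tyagi, 2021). Hadar et al. (2019) show that $M$ bits allow a correlation to be estimated with minimax squared error $(1+o(1))/(2M\ln2)$, and their constant $2\ln 2$ reappears here. These results concern independent pairs of observations. Our $\binom n2$ regressors are determined by $n$ bits, far fewer than the summary contains, so their tensorization arguments do not apply directly.

Hidden partition lower bounds (Kapralov et al., 2015; Garg et al., 2026) let the holder of the labels speak, a direction in which $n$ bits always suffice. Andoni et al. (2016) study sketches of cut values for worst-case graphs. Other limitations of embeddings concern triangles, graph reconstruction and the choice of dimension (Seshadhri et al., 2020; Chanpuriya et al., 2021; Taing and Levin, 2026). The slow uniform rates of Castillo and Orbanz (2017) come from poorly separated blocks, whereas our bounds hold when the blocks are known. We know of no earlier power envelope for the present problem.

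The proof borrows three tools. The use of measure concentration in converses goes back to the blowing-up arguments in Ahlswede and Csiszár (1986) and earlier work. The second moment computation is in the style of Mossel et al. (2015). The representation of a weakly coupled Ising law as a log-concave mixture of product laws follows Brascamp and Lieb (1976) and Bauerschmidt and Bodineau (2019).

## 2. Background and methodology

### 2.1. Stochastic blockmodels with a binary covariate

The pairs $(\tau_i,Z_i)$, $i\le n$, are independent, with $\mathbb P(\tau_i=k)=\pi_k$ and $\mathbb P(Z_i=1\mid\tau_i=k)=b_k$ for $k\le K$. Given these, the entries $A_{ij}$, $i<j$, of the symmetric adjacency matrix are independent Bernoulli variables with means

$$P_{ij}=\rho_n\,h\big(B_{\tau_i\tau_j}+\beta\,\mathbf 1\{Z_i=Z_j\}\big).$$

The symmetric block matrix is an unrestricted nuisance parameter. We study inference near a reference point $(B,0)$ and assume the following throughout.

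1. $K$, $B$ and the positive vector $\pi$ are fixed.
2. On an open interval containing the entries of $B$, the link $h$ is continuously differentiable, with $0<h<1$ and $h'>0$.
3. The $b_k$ may vary with $n$ but stay in a compact subset of $(0,1)$.
4. $\rho_n\in(0,1]$ and $n^2\rho_n\to\infty$.

### 2.2. Two-stage procedures

A *two-stage procedure with budget $M$* computes a message $T=T(A)\in\{0,1\}^M$ and then a test or an estimate from $(T,Z)$. The stages may share a random seed and may depend on $B,\pi,b,h,\rho_n$. We assume throughout that $M/n\to\infty$. Shorter messages can be padded.

An embedding in $D$ dimensions, stored to $O(\log n)$ bits per coordinate, has $M=O(nD\log n)$. Some limit on precision is needed, because one real number can encode the whole network.

### 2.3. The argument in a model with one block

Put $s_i=2Z_i-1$, $\mu_k=2b_k-1$, $\sigma_k^2=1-\mu_k^2$ and $x_i=(s_i-\mu_{\tau_i})/\sigma_{\tau_i}$. If $K=1$ and the link probability is $p$, the efficient score for $\beta$ at zero is proportional to

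$$\mu\sigma\sum_i x_i\sum_{j\ne i}(A_{ij}-p)\;+\;\sigma^2\sum_{i<j}(A_{ij}-p)\,x_ix_j .$$

The first sum needs only the degrees. It reflects the fact that homophily gives members of the majority more links. The second sum is a quadratic form evaluated at a vector that the first stage does not know. Storing a fraction of the dyads retains the same fraction of its variance. Our main result says that in a sparse network no other use of the same bits does better.

## 3. Asymptotic theory

Call an unordered pair of blocks $c=\{k,\ell\}$ a *class*. It contains about $N_c$ dyads, where $N_c=n^2\pi_k\pi_\ell$ if $k\neq\ell$ and $N_c=n^2\pi_k^2/2$ if $k=\ell$. Let $\theta_c=\rho_nh(B_c)$ and

$$w_c=\frac{\rho_n^2\,h'(B_c)^2}{4\theta_c(1-\theta_c)},\qquad u_c=w_c(\sigma_k^2\mu_\ell^2+\sigma_\ell^2\mu_k^2),\qquad v_c=w_c\,\sigma_k^2\sigma_\ell^2 .$$

The efficient information for $\beta$ in the full data $(A,Z,\tau)$ is asymptotic to $I_n=\sum_cN_c(u_c+v_c)$.

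For a price function $\mathsf p$, define

$$J_n(\mathsf p)=\sum_cN_cu_c+\max\Big\{\sum_cy_cv_c:\ 0\le y_c\le N_c,\ \sum_cy_c\,\mathsf p(\theta_c)\le M\Big\}.$$

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. We use the two prices

$$G(\theta)=\frac{\varphi(\Phi^{-1}(\theta))^2}{2\ln2\;\theta(1-\theta)},\qquad H(\theta)=-\theta\log_2\theta-(1-\theta)\log_2(1-\theta),$$

and set $\overline J_n=J_n(G)$ and $\underline J_n=J_n(H)$. These two quantities have the same order.

A parameter sequence $(B_n,\beta_n)$ is *local* if $\|B_n-B\|+|\beta_n|=O(\overline J_n^{-1/2})$. A test has *asymptotic level* $\alpha\in(0,1)$ if its rejection probability is at most $\alpha+o(1)$ along every local sequence with $\beta_n=0$. Let $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 3.1. Main theoretical result

**THEOREM 1. Power envelope.** *Fix $t\ne0$. Every two-stage test with budget $M$ and asymptotic level $\alpha$ has power at most*

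$$\Phi(|t|-z_\alpha)+o(1)$$

*at the parameter $(B,\;t\overline J_n^{-1/2})$. This remains true if both stages observe $\tau$.*

*Proof.* See Appendix.

**COROLLARY 1. Estimation.** *Let $\hat\beta$ be a two-stage estimator with budget $M$.*

*(a) For every $t>0$ there are two local sequences such that the larger of the two probabilities of $\{\overline J_n^{1/2}|\hat\beta-\beta_n|\ge t\}$ is at least $\Phi(-t)-o(1)$.*

*(b) If $(\hat\beta-\beta_n)/\mathrm{se}_n\overset d\to N(0,1)$ along every local sequence, for one deterministic sequence $\mathrm{se}_n>0$, then $\liminf\mathrm{se}_n^2\,\overline J_n\ge1$.*

### 3.2. Attaining the bound

Call the blocks *recoverable* if some function of $A$ equals $\tau$ with probability tending to one along every local sequence. This is automatic for $K=1$. It also holds if $B$ has distinct diagonal entries and $n\rho_n/\sqrt n\to\infty$, which is the density regime of MHCP (Lemma A.5).

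**THEOREM 2. A list of edges.** *Suppose that $n\rho_n\ge1$ and the blocks are recoverable. There is a two-stage estimator with budget $M$, tuned to $(B,\pi,b)$, such that*

$$\underline J_n^{1/2}(\hat\beta-\beta_n)\overset d\to N(0,1)$$

*along every local sequence. Its message consists of the block labels, the link totals by class, the rounded degree of each node into each block, and the links within a set of dyads determined by the labels.*

*Proof.* See Appendix.

### 3.3. Sparsity and compression

Let $\mathcal H_n=\sum_cN_cH(\theta_c)$, which is asymptotic to the entropy of the network given its blocks at $(B,0)$.

**COROLLARY 2. The cost of compression.**

*(a) If $\rho_n\to0$, then $\overline J_n/\underline J_n\to1$, so the envelope is attained under the conditions of Theorem 2. In this case $\overline J_n/I_n\to1$ if and only if $\liminf M/\mathcal H_n\ge1$.*

*(b) At any density, if $M=o(\mathcal H_n)$, then both $\overline J_n/I_n$ and $\underline J_n/I_n$ equal*

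$$\frac{\sum_cN_cu_c}{\sum_cN_c(u_c+v_c)}+o(1).$$

*This ratio is bounded away from one. If every $\mu_k$ equals $\mu$, it is $2\mu^2/(1+\mu^2)$.*

Part (a) says that a fully efficient summary of a sparse network must be asymptotically as long as a lossless encoding.

### 3.4. Procedures that cluster first

For procedures like that of MHCP, no limit on precision is needed.

**THEOREM 3. Cluster counts.** *Suppose that every $b_k=1/2$ and $n\rho_n\ge\log n$. Let $\hat\xi(A)$ be any partition of the nodes into at most $\tilde K$ clusters, with $\tilde K$ fixed. Let $C_l$ be the number of nodes in cluster $l$ with $Z_i=1$. If $\beta_n\sqrt{n\rho_n}\to0$, then there is $B_n=B+O(\beta_n)$ such that the laws of $(A,C_1,\dots,C_{\tilde K})$ under $(B,\beta_n)$ and $(B_n,0)$ have total variation distance tending to zero.*

*Proof.* See Appendix.

For known $K$, the simple and weighted mean estimators of MHCP are functions of these data, with $\tilde K=2K$. So is any bias correction computed from the same data. Under the conditions of the theorem, none of them has error $o_P((n\rho_n)^{-1/2})$ uniformly over a neighborhood of $(B,0)$.

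## 4. Implications for embeddings

Take a balanced covariate, $\rho_n\to0$ and $M=o(\mathcal H_n)$. Then

$$\overline J_n\sim\frac{M}{4\log_2(1/\rho_n)}\max_c\Big(\frac{h'(B_c)}{h(B_c)}\Big)^2,$$

and $M/\log_2(1/\rho_n)$ is the number of edges that fit in the message.

Suppose that $\rho_n=n^{-a}$ with $0<a<1$, and that a $D$-dimensional embedding is stored to $O(\log n)$ bits per coordinate. Its worst-case error is then at least of order $(nD)^{-1/2}$. To reach the rate $n\sqrt{\rho_n}$ uniformly, the dimension must be at least of the order of the average degree.

Mild imbalance helps little. The limit in Corollary 2(b) takes the following values at prevalences that occur in MHCP.

| Prevalence $b$ | Where it occurs | $2\mu^2/(1+\mu^2)$ |
|---|---|---|
| 0.5 | Monte Carlo designs 1–3 | 0 |
| 0.4 or 0.6 | Monte Carlo designs 4–5 | 0.077 |
| 0.520 | students, Harvard sample | 0.003 |
| 0.539 | women, Harvard sample | 0.012 |
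| 0.153 | off-campus, Harvard sample | 0.650 |

These are limiting efficiencies near $\beta=0$ for a single covariate independent of the blocks. They do not assess the estimates reported by MHCP, which are far from zero.

## 5. Conclusion

Near the hypothesis of no homophily, a covariate-blind summary is subject to the information bound $\overline J_n$. In the sparse networks covered by Theorem 2, degrees and a list of edges attain it. A procedure that beats the bound must use more bits or process the links with the covariate in hand, as the differential homophily algorithm of MHCP does.

We have not determined the exact constant of the knapsack term in dense networks. We have also not studied a data-driven version of the estimator in Theorem 2.

## Appendix A. Proofs

### A.1. Notation

We condition on $\tau$ and assume that every block proportion is within $n^{-1/3}$ of $\pi_k$. This event has probability tending to one, and all estimates are uniform over it. We write $\rho=\rho_n$, $\mu_i=\mu_{\tau_i}$ and $\sigma_i=\sigma_{\tau_i}$. Quantities indexed by classes are also indexed by dyads. The Euclidean, maximum and operator norms are $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$.

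The $x_i$ are independent, bounded and two-valued, with mean zero and variance one. Hence $x_i^2=1+\gamma_ix_i$ with $\gamma_i$ bounded. Let $\nu^0$ be the law of $x$.

Multiplying a matrix entrywise by class-constant numbers $a_{ij}$ multiplies its operator norm by at most $K^2\max|a_{ij}|$, as one sees by splitting it into blocks.

At the parameter $(B,\beta)$, let $\delta_c=\rho\{h(B_c+\beta)-h(B_c)\}/2$ and let $p_c$ be the mean of $P_{ij}$ in class $c$. Then

$$P_{ij}=p_{ij}+\delta_{ij}\zeta_{ij},\qquad \zeta_{ij}=s_is_j-\mu_i\mu_j=\sigma_i\mu_jx_i+\sigma_j\mu_ix_j+\sigma_i\sigma_jx_ix_j. \tag{A.1}$$

If $\beta\to0$, then $\delta_c^2/\{p_c(1-p_c)\}=(1+o(1))\beta^2w_c$. By the intermediate value theorem, $p_c=\rho h(B_{n,c})$ with $|B_{n,c}-B_c|\le|\beta|$. Let $\mathbb P_1$ be the law at $(B,\beta)$ and $\mathbb P_0$ the law at $(B_n,0)$.

As $\theta\to0$, the normal tail estimate gives $\varphi(\Phi^{-1}(\theta))\sim\theta\sqrt{2\ln(1/\theta)}$. Therefore

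$$G(\theta)\sim H(\theta)\sim\theta\log_2(1/\theta). \tag{A.2}$$

Put $L=\ln(e/\rho)$. At any density, $G(\theta_c)\asymp H(\theta_c)\asymp\rho L$ and $v_c\asymp\rho$. Both knapsack values thus have order $\min(n^2\rho,M/L)$. In particular, if $\beta=O(\overline J_n^{-1/2})$, then

$$n\sqrt\rho\,\beta^2\le C\Big(\frac1{n\sqrt\rho}+\frac nM\sqrt\rho\,L\Big)\to0. \tag{A.3}$$

This implies $\beta\to0$ and $n\rho\beta^2\to0$.

### A.2. The network without the covariate

**LEMMA A.1.** *Let $(\xi_i,\eta_i)$, $i\le n$, be independent pairs of centered, uniformly bounded variables. If $\max|c_{ij}|=o(1/n)$, then $U=\sum_{i\ne j}c_{ij}\xi_i\eta_j$ satisfies $\mathbb Ee^{qU}\to1$ for every fixed $q$.*

*Proof.* Absorb $q$ into the coefficients. Jensen's inequality gives $\mathbb Ee^U\ge1$. For a uniformly random subset $S$ of the nodes, $U=4\,\mathbb E_S\sum_{i\in S,j\notin S}c_{ij}\xi_i\eta_j$. Put $Y_j=\sum_{i\in S}c_{ij}\xi_i$ for $j\notin S$. Applying Jensen's inequality, Hoeffding's lemma in the $\eta_j$, and Jensen's inequality again gives

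$$\mathbb Ee^U\le\max_S\mathbb E\exp\Big(C\sum_{j\notin S}Y_j^2\Big)\le\max_{S,j}\mathbb E\exp(CnY_j^2).$$

Each $Y_j$ is sub-Gaussian with variance proxy $o(1/n)$, so the right side tends to one. ∎

**LEMMA A.2.** *If $\beta\to0$, $n\rho\beta^2\to0$ and $\beta^2\sum_cN_cu_c=O(1)$, then the laws of $A$ under $\mathbb P_1$ and $\mathbb P_0$ have total variation distance $o(1)$.*

*Proof.* Let $x'$ be an independent copy of $x$, and put $c_{ij}=\delta_{ij}^2/\{p_{ij}(1-p_{ij})\}=o(1/n)$. The likelihood ratio of $A$ has second moment

$$\mathbb E\prod_{i<j}(1+c_{ij}\zeta_{ij}\zeta'_{ij})\le\mathbb E\exp\sum_{i<j}c_{ij}\zeta_{ij}\zeta_{ij}'.$$

By (A.1), $\zeta_{ij}\zeta'_{ij}$ has nine terms. Seven are products of a centered function of $(x_i,x_i')$ and a centered function of $(x_j,x_j')$, and Lemma A.1 applies to their sums. The other two contribute $\sum_ix_ix_i'\sum_{j\neq i}c_{ij}\sigma_i^2\mu_j^2$. Its coefficients are $O(1/n)$, so its exponential moments tend to one by Hoeffding's lemma. By Hölder's inequality, the second moment tends to one. ∎

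### A.3. Weakly dependent binary variables

An *Ising law with coupling $Q$* is a law on the support of $\nu^0$ with mass function proportional to $\exp(x^TQx/2+g^Tx)$, where $Q$ is symmetric and $g$ is arbitrary.

**LEMMA A.3.** *Let $x$ have an Ising law with $\|Q\|\le\epsilon$, where $\epsilon$ is below a small constant. There is a random vector $Y$ given which the $x_i$ are independent. Their conditional means $m_i$ and variances $\varsigma_i$ are bounded, $|\varsigma_i-1|\le C|m_i|$, and every polynomial $\Xi$ satisfies*

$$\operatorname{Var}\Xi(m)\le C\epsilon\,\mathbb E|\nabla\Xi(m)|^2 .$$

*In particular, $\operatorname{Cov}(m)\preceq C\epsilon I$.*

*Proof.* Since $x_i^2$ is affine in $x_i$, we may add $\epsilon I$ to $Q$ and adjust $g$. So assume $0\preceq Q\preceq2\epsilon I$. Let $Y=Q^{1/2}x+N(0,I)$. The joint density is proportional to $\exp\{-|y|^2/2+(Q^{1/2}y+g)^Tx\}$, which gives conditional independence. Moreover $\varsigma_i=1+\gamma_im_i-m_i^2$.

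The negative log density of $Y$ has Hessian $I-Q^{1/2}\operatorname{diag}(\varsigma)Q^{1/2}\succeq I/2$. Under this condition, the inequality of Brascamp and Lieb (1976) bounds the variance of a smooth function of $Y$ by twice its mean squared gradient. The Jacobian of $y\mapsto m$ is $\operatorname{diag}(\varsigma)Q^{1/2}$, of norm at most $C\sqrt\epsilon$. The claim follows. ∎

For $\kappa>0$ and a standard normal $\mathsf N$, put $\Psi_\kappa(t)=\mathbb E(e^{t\mathsf N-t^2/2}-\kappa)_+$. By Jensen's inequality it is nondecreasing in $|t|$.

**LEMMA A.4.** *Consider a sequence of Ising laws $\nu$ with $\|Q\|\to0$ and $|\mathbb E_\nu x|\to0$. Let $F(x)=f^Tx+\sum_{i<j}\Delta_{ij}x_ix_j$, where $\Delta$ is symmetric with zero diagonal and*

$$|f|_\infty\to0,\qquad\|\Delta\|\to0,\qquad S_F^2:=|f|^2+\sum_{i<j}\Delta_{ij}^2\le t^2+o(1).$$

*If $\nu'\propto e^F\nu$, then uniformly over functions $0\le\psi\le1$,*

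$$\nu'(\psi)\le\kappa\,\nu(\psi)+\Psi_\kappa(t)+o(1).$$

*Proof.* Let $r$ range over a fixed bounded interval containing zero. The laws $\nu_r\propto e^{rF}\nu$ are Ising laws with couplings of norm at most some $\epsilon\to0$. Let $\bar m(r)$ be the mean of $\nu_r$ and put

$$\eta(r)=\sqrt\epsilon+|\bar m(r)|_\infty+|\Delta\bar m(r)|.$$

Lemma A.3, applied to $\nu_r$, gives

$$\mathbb Em_i^2\le C\eta^2,\qquad\mathbb E|\Delta m|^2\le C\eta^2,\qquad\operatorname{Var}F(m)\le C\epsilon\,\mathbb E|f+\Delta m|^2\le C\eta^2 .$$

We have the expansion

$$F(x)=F(m)+(f+\Delta m)^T(x-m)+\sum_{i<j}\Delta_{ij}(x_i-m_i)(x_j-m_j).$$

By conditional independence and the preceding bounds,

$$\operatorname{Cov}_{\nu_r}(x,F)=\operatorname{Cov}(m,F(m))+\mathbb E[\operatorname{diag}(\varsigma)(f+\Delta m)]=f+O(\eta),$$

where the error is in Euclidean norm. Similarly,

$$\operatorname{Var}_{\nu_r}F=\operatorname{Var}F(m)+\mathbb E\sum_i\varsigma_i(f+\Delta m)_i^2+\mathbb E\sum_{i<j}\Delta_{ij}^2\varsigma_i\varsigma_j=S_F^2+O(\eta+\eta^2).$$

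The covariance above is $\bar m'(r)$. The hypotheses give $\eta(r)\le o(1)+2|\bar m(r)-rf|$ and $|\bar m(0)|=o(1)$. Grönwall's inequality therefore yields $|\bar m(r)-rf|\to0$, and so $\eta\to0$, uniformly in $r$.

The second derivative of $r\mapsto\ln\nu(e^{r(F-\nu F)})$ is $\operatorname{Var}_{\nu_r}F$. This function thus equals $r^2S_F^2/2+o(1)$ for every $r$. Along a subsequence with $S_F\to t'\le|t|$, the density $d\nu'/d\nu$ converges in law under $\nu$ to $e^{t'\mathsf N-t'^2/2}$ and is bounded in $L^2$. The result follows from

$$\nu'(\psi)-\kappa\nu(\psi)\le\nu\big((d\nu'/d\nu-\kappa)_+\big).\qquad∎$$

Because the lemma holds for every such sequence, it holds uniformly over families that satisfy its hypotheses uniformly.

### A.4. Proof of THEOREM 1

Let $\beta=t\overline J_n^{-1/2}$ and fix $\kappa>0$. We prove that

$$\mathbb E_1\psi\le\kappa\,\mathbb E_0\psi+\Psi_\kappa(t)+o(1) \tag{A.4}$$

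uniformly over deterministic encoders and tests $\psi=\psi_{T(A)}(x)\in[0,1]$. Averaging over $\tau$ and the seed extends (A.4) to all procedures in the theorem.

The null sequence $(B_n,0)$ is local, so $\mathbb E_0\psi\le\alpha+o(1)$ after averaging. For $\kappa=\exp(|t|z_\alpha-t^2/2)$ we have $\kappa\alpha+\Psi_\kappa(t)=\Phi(|t|-z_\alpha)$. Hence (A.4) implies the theorem.

**STEP 1: split the signal.** By linear programming duality, there is $\lambda\ge0$ for which the knapsack term of $\overline J_n$ equals $\lambda M+\sum_cN_c(v_c-\lambda G(\theta_c))_+$. Put $\omega_c=\min\{1,\lambda G(\theta_c)/v_c\}$. Then

$$t^2=\beta^2\Big\{\sum_cN_cu_c+\sum_c(1-\omega_c)N_cv_c+\lambda M\Big\}. \tag{A.5}$$

We transfer a fraction $\omega_c$ of the quadratic signal to a Gaussian model. Let $z_c=\Phi^{-1}(p_c)$ and $a_c=\omega_c\delta_c\sigma_k\sigma_\ell/\varphi(z_c)$. Since $G(p_c)\sim G(\theta_c)$ and $\omega_cv_c\le\lambda G(\theta_c)$,

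$$a_c^2=(1+o(1))\frac{\omega_c^2\beta^2v_c}{2\ln2\;G(\theta_c)}\le(1+o(1))\frac{\omega_c\beta^2\lambda}{2\ln2}=O(1/M)=o(1/n). \tag{A.6}$$

Set $\tilde P_{ij}=\Phi(z_{ij}+a_{ij}x_ix_j)$. We have $\varphi(z_c)\asymp\rho(1+|z_c|)$, and so $|a_c|\le C|\beta|/(1+|z_c|)$. Within distance $C|a_c|$ of $z_c$, we also have $|\varphi'|\le C\rho(1+|z_c|)^2$. The first-order Taylor remainder in $\tilde P_{ij}$ is therefore $O(\rho\beta^2)$, which is $o(\sqrt\rho/n)$ by (A.3). Thus

$$P_{ij}-\tilde P_{ij}=\delta_{ij}\{\sigma_i\mu_jx_i+\sigma_j\mu_ix_j+(1-\omega_{ij})\sigma_i\sigma_jx_ix_j\}+o(\sqrt\rho/n)=O(\sqrt\rho/n). \tag{A.7}$$

The last bound follows from (A.5).

**STEP 2: lift to a Gaussian matrix.** Let $W$ be symmetric with zero diagonal, and set $A_{ij}=\mathbf 1\{W_{ij}>-z_{ij}\}$. We define three laws for $(x,W)$, each with $x\sim\nu^0$.

- Under $\mathbb P_0$, the $W_{ij}$, $i<j$, are independent standard normals, independent of $x$.
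- Under $\tilde{\mathbb P}$, given $x$, they are independent $N(a_{ij}x_ix_j,1)$.
- $\mathbb P_1$ has the following density with respect to $\tilde{\mathbb P}$:
$$R=\prod_{i<j}\Big(\frac{P_{ij}}{\tilde P_{ij}}\Big)^{A_{ij}}\Big(\frac{1-P_{ij}}{1-\tilde P_{ij}}\Big)^{1-A_{ij}}.$$

The laws of $(x,A)$ under $\mathbb P_0$ and $\mathbb P_1$ are the original ones. By (A.7), $\tilde{\mathbb E}R^2\le(1+C/n^2)^{n^2}=O(1)$.

Let $\Lambda(W)$ be the likelihood ratio of $W$ under $\tilde{\mathbb P}$ relative to $\mathbb P_0$. Put $\xi_i=x_ix_i'$, with $x'$ an independent copy of $x$, and $U=\sum_{i<j}a_{ij}^2\xi_i\xi_j$. Then $\mathbb E_0\Lambda^2=\mathbb Ee^U\to1$ by (A.6) and Lemma A.1. So the laws of $W$ under $\tilde{\mathbb P}$ and $\mathbb P_0$ have total variation distance $o(1)$. By Cauchy–Schwarz, events in $W$ of vanishing $\mathbb P_0$-probability also have vanishing $\mathbb P_1$-probability.

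The law of $x$ given $W$ under $\tilde{\mathbb P}$ is

$$\nu_W(x)\propto\nu^0(x)\exp\sum_{i<j}\big(a_{ij}W_{ij}x_ix_j-\tfrac12a_{ij}^2x_i^2x_j^2\big).$$

This is an Ising law with coupling entries $a_{ij}W_{ij}-a_{ij}^2\gamma_i\gamma_j/2$. When $\|W\|\le3\sqrt n$, the coupling has norm $O(\sqrt{n/M})=o(1)$.

We next show that its mean is small. We have $\mathbb E_0[\Lambda^2|\mathbb E_{\nu_W}x|^2]=\sum_iq_i$, where $q_i=\mathbb E[\xi_ie^U]$. Write $U=U_i+\xi_iY_i$, where $Y_i=\sum_{j\ne i}a_{ij}^2\xi_j=o(1)$ and $U_i$ does not involve $\xi_i$. Since $\xi_i$ has mean zero and variance one, integrating $(\xi_i-Y_i)e^{\xi_iY_i}$ over $\xi_i$ gives $O(Y_i^2)$. Hence

$$q_i=\sum_{j\ne i}a_{ij}^2q_j+O\big((\mathbb EY_i^4\;\mathbb Ee^{2U})^{1/2}\big)=\sum_{j\ne i}a_{ij}^2q_j+o(1/n).$$

As $\sum_ja_{ij}^2=o(1)$, it follows that $\max|q_i|=o(1/n)$. Together with $\Lambda\to1$, this gives

$$|\mathbb E_{\nu_W}x|\to0\quad\text{in }\mathbb P_0\text{-probability}. \tag{A.8}$$

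**STEP 3: expand the remaining signal.** The law of $x$ given $W$ under $\mathbb P_1$ is $\nu^1_W\propto R\,\nu_W$, and

$$\ln R=\sum_{i<j}\Big\{(A_{ij}-p_{ij})\int_{\tilde P_{ij}}^{P_{ij}}\frac{dy}{y(1-y)}+\int_{\tilde P_{ij}}^{P_{ij}}\frac{p_{ij}-y}{y(1-y)}\,dy\Big\}.$$

In both integrals, $y=p_{ij}+O(\rho\beta)$. The first equals $(1+o(1))(P_{ij}-\tilde P_{ij})/\{p_{ij}(1-p_{ij})\}$. The second is $O(\beta\sqrt\rho/n)$.

Expand both in the orthonormal basis $1,x_i,x_j,x_ix_j$. Up to a term free of $x$, we obtain $\ln R=f^Tx+\sum_{i<j}\Gamma_{ij}x_ix_j$, where

$$f_i=\sum_{j\ne i}\alpha_{ij}(A_{ij}-p_{ij})+O(\beta\sqrt\rho),\qquad\Gamma_{ij}=\alpha'_{ij}(A_{ij}-p_{ij})+O(\beta\sqrt\rho/n).$$

The coefficients are deterministic and $O(1/(n\sqrt\rho))$. By (A.7), up to errors $o(1/(n\sqrt\rho))$ they are

$$\alpha_{ij}=\frac{\delta_{ij}\sigma_i\mu_j}{p_{ij}(1-p_{ij})},\qquad\alpha'_{ij}=\frac{(1-\omega_{ij})\delta_{ij}\sigma_i\sigma_j}{p_{ij}(1-p_{ij})}.$$

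The remainders in $f$ and $\Gamma$ have total Euclidean norm $O(\beta\sqrt{n\rho})=o(1)$, so we may drop them in the next computation.

Under $\mathbb P_0$, the $A_{ij}-p_{ij}$ are independent and centered, with second and fourth moments $O(\rho)$. Hence each of $\mathbb E_0\sum_if_i^4$, $\mathbb E_0\operatorname{tr}\Gamma^4$, $\operatorname{Var}_0|f|^2$ and $\operatorname{Var}_0\sum_{ij\in c}\Gamma_{ij}^2$ is at most

$$C\,\frac{n^3\rho^2+n^2\rho}{(n^2\rho)^2}=o(1).$$

Computing the means of the last two sums gives, with errors $o(1)$ in $\mathbb P_0$-probability,

$$|f|_\infty+\|\Gamma\|=o(1),\quad|f|^2=\beta^2\sum_cN_cu_c+o(1),\quad\sum_{ij\in c}\Gamma_{ij}^2=\beta^2(1-\omega_c)^2N_cv_c+o(1). \tag{A.9}$$

Let $\mathcal G$ be the set of $W$ for which $\|W\|\le3\sqrt n$ and the errors in (A.8) and (A.9) are below a deterministic sequence tending to zero slowly. The standard norm bound for Gaussian matrices then gives $\mathbb P_0(\mathcal G)\to1$.

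**STEP 4: treat all messages at once.** Fix $\varepsilon\in(0,1)$. For each $T\in\{0,1\}^M$, let

$$\mathcal G_T=\{W'\in\mathcal G:\ \nu_{W'}(\psi_T)\le\nu^0(\psi_T)+\varepsilon\}.$$

We have $\tilde{\mathbb E}\,\nu_W(\psi_T)=\nu^0(\psi_T)$. By Step 2, $\mathbb E_0\nu_W(\psi_T)\le\nu^0(\psi_T)+o(1)$ uniformly in $T$. Markov's inequality gives

$$\mathbb P_0(\mathcal G_T)\ge\frac{\varepsilon}{1+\varepsilon}-o(1)\ge\frac\varepsilon3$$

for large $n$.

The Gaussian isoperimetric inequality (Borell, 1975) states that if a set has standard Gaussian measure at least $\Phi(-r_0)$, then the points at distance more than $r_0+r$ from it have measure at most $\Phi(-r)$. Take $r=\sqrt{2M\ln2}$, so that $\Phi(-r)=o(2^{-M})$, and sum over the $2^M$ messages. With $\mathbb P_0$-probability tending to one, $W$ lies in $\mathcal G$ and within distance $\sqrt{2M\ln2}+O(1)$ of every $\mathcal G_T$. By Step 2, the same holds under $\mathbb P_1$.

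**STEP 5: compare the two conditional laws.** Take such a $W$, let $T=T(A)$, and choose $W'\in\mathcal G_T$ within that distance. Put $r_c^2=\sum_{ij\in c}(W_{ij}-W'_{ij})^2$, so that $\sum_cr_c^2\le(1+o(1))\,2M\ln2$. Then $\nu^1_W\propto e^F\nu_{W'}$, where

$$F(x)=f^Tx+\sum_{i<j}\Delta_{ij}x_ix_j,\qquad\Delta_{ij}=\Gamma_{ij}+a_{ij}(W_{ij}-W'_{ij}).$$

Both $W$ and $W'$ lie in $\mathcal G$, so $\|\Delta\|=o(1)$. By (A.6), (A.9), the triangle inequality and Cauchy–Schwarz,

$$\begin{aligned}\sum_{ij\in c}\Delta_{ij}^2&\le\beta^2\Big\{(1-\omega_c)\sqrt{N_cv_c}+\sqrt{\frac{\omega_c\lambda r_c^2}{2\ln2}}\Big\}^2+o(1)\\&\le\beta^2\Big\{(1-\omega_c)N_cv_c+\frac{\lambda r_c^2}{2\ln2}\Big\}+o(1).\end{aligned}$$

Sum over classes and add $|f|^2$. By (A.5), $S_F^2\le t^2+o(1)$. Lemma A.4 now gives

$$\nu^1_W(\psi_{T(A)})\le\kappa\{\nu^0(\psi_{T(A)})+\varepsilon\}+\Psi_\kappa(t)+o(1).$$

Take expectations under $\mathbb P_1$. The left side has mean $\mathbb E_1\psi$. The quantity $\nu^0(\psi_{T(A)})$ is a bounded function of $A$, so Lemma A.2 shows that its mean is $\mathbb E_0\psi+o(1)$. Letting $\varepsilon\downarrow0$ proves (A.4). ∎

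### A.5. Proof of THEOREM 2

The first stage uses the recovered labels, and we may analyze it as if it used $\tau$. Here $\delta_c$ is evaluated at the local parameter $(B_n,\beta_n)$. Put $\epsilon_n=(n/M)^{1/2}+n^{-1/4}$. Since $n\rho\ge1$, both $\overline J_n^{-1/2}$ and $\sqrt{L/M}$ are $o(\epsilon_n)$.

**STEP 1: the message.** Let $y^*$ solve the knapsack problem for $\underline J_n$. Let $\mathcal S_c$ consist of the first $y_c=\lfloor(1-\epsilon_n)y_c^*\rfloor$ dyads of class $c$ in lexicographic order. The class has that many dyads because $n^{-1/3}=o(\epsilon_n)$. Let $\hat p_c$ be its link density, and put

$$d_{i\ell}=\sum_{j\ne i:\ \tau_j=\ell}(A_{ij}-\hat p_{ij}).$$

Round each $d_{i\ell}$ to an adjacent multiple of $\epsilon_n\sqrt{n\rho}$, independently and without bias. The message lists $\tau$, the $\hat p_c$, the rounded values and the links in each $\mathcal S_c$.

The first two items take $O(n)$ bits. By (A.3), $\mathbb E|d_{i\ell}|=O(\sqrt{n\rho}+n\rho|\beta_n|)=O(\sqrt{n\rho})$. With probability tending to one, the $nK$ integer multipliers therefore have absolute values summing to at most $nK/\epsilon_n^2$. There are at most $(C/\epsilon_n^2)^{nK}$ such vectors. Since $n\le\epsilon_n^2M$, the first three items take $o(\epsilon_nM)$ bits.

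If $\mathcal S_c$ contains $e_c$ links, they can be encoded in $y_cH(e_c/y_c)+O(\log n)$ bits. By concavity,

$$y_cH(e_c/y_c)\le y_cH(\theta_c)+CL\,|e_c-y_c\theta_c|.$$

We have $\mathbb E|e_c-y_c\theta_c|\le o(\epsilon_n)y_c\rho+C\sqrt{y_c\rho}$ and $y_c\rho L\le CM$. The total length is thus at most $(1-\epsilon_n)M+o_P(\epsilon_nM)$. The message fits with probability tending to one. Otherwise a default message is sent.

**STEP 2: the estimator.** For a dyad in class $c$, let

$$g_{ij}=\sigma_i\mu_jx_i+\sigma_j\mu_ix_j+\mathbf 1\{ij\in\mathcal S_c\}\,\sigma_i\sigma_jx_ix_j,\qquad V_c=\sum_{ij\in c}\mathbb Eg_{ij}^2 .$$

Then $\sum_cw_cV_c\sim\underline J_n$ and $\sum_cV_c\asymp\underline J_n/\rho\gg n$. Discard the classes with $V_c<(n\sum_{c'}V_{c'})^{1/2}$. The remaining classes have $V_c\gg n$ and still satisfy $\sum_cw_cV_c\sim\underline J_n$.

Write $\bar g_c$ for the average of $g_{ij}$ in class $c$, and define

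$$U_c=\sum_{ij\in c}(A_{ij}-\hat p_c)g_{ij}=\sum_{ij\in c}A_{ij}(g_{ij}-\bar g_c),\qquad D_c=\sum_{ij\in c}s_is_j(g_{ij}-\bar g_c).$$

The part of $U_c$ that is linear in $x$ is

$$\sum_{\tau_i=k}\sigma_k\mu_\ell x_id_{i\ell}+\sum_{\tau_j=\ell}\sigma_\ell\mu_kx_jd_{jk},$$

with only one sum if $k=\ell$. The quadratic part involves only $\hat p_c$ and the stored links. The second stage can therefore compute a version $\hat U_c$ from the rounded degrees. The rounding error is centered, with variance at most $Cn^2\rho\,\epsilon_n^2(\mu_k^2+\mu_\ell^2)=o(\rho V_c)$. Set

$$\hat\beta_c=\frac{2\hat U_c}{\rho\,h'(B_c)D_c},\qquad\hat\beta=\frac{\sum_cw_cV_c\hat\beta_c}{\sum_cw_cV_c},$$

with $\hat\beta=0$ if a denominator vanishes.

**STEP 3: the limit law.** Each dyad shares a node with at most $2n$ others. Hence the class sums of $g_{ij}$, $s_is_jg_{ij}$ and $g_{ij}^2$ have variances $O(nV_c)=o(V_c^2)$. Their means are $0$, $V_c$ and $V_c$. It follows that $D_c$ and $\sum_{ij\in c}(g_{ij}-\bar g_c)^2$ both equal $(1+o_P(1))V_c$.

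Given $Z$, the $U_c$ are independent sums of bounded independent terms. They have means $\delta_cD_c$ and variances $(1+o_P(1))\theta_c(1-\theta_c)V_c\to\infty$. Also $2\delta_c/\{\rho h'(B_c)\}=\beta_n+o(\underline J_n^{-1/2})$. By Lindeberg's theorem, the variables $\sqrt{w_cV_c}(\hat\beta_c-\beta_n)$ are asymptotically independent standard normals. The theorem follows. ∎

We now verify the sufficient condition for recoverability. We use Theorem 5.2 of Lei and Rinaldo (2015): for a graph with independent links of probability at most $\rho$, where $n\rho\ge\log n$, one has $\|A-\mathbb EA\|=O_P(\sqrt{n\rho})$.

**LEMMA A.5.** *If $B$ has distinct diagonal entries and $\rho\sqrt n\to\infty$, the blocks are recoverable.*

*Proof.* Let $P=\mathbb E[A\mid\tau,Z]$ and $E=A-P$, so that $A^2-P^2=AE+EP$. The maximum degree is $O_P(n\rho)$, so the rows of $AE$ have norm $O_P(n\rho)$ uniformly. By Bernstein's inequality, the entries of $EP$ are uniformly $O_P(\rho\sqrt{n\rho\log n})$. The rows of $A^2-P^2$ therefore have norm $o_P(n^{3/2}\rho^2)$ uniformly.

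The entries of $P^2/(n\rho^2)$ converge uniformly to $S_{\tau_i\tau_j}$, where $S=h(B)\operatorname{diag}(\pi)h(B)$. The rows of $S$ are distinct, because for $k\ne\ell$,

$$S_{kk}-2S_{k\ell}+S_{\ell\ell}=\sum_r\pi_r\{h(B_{kr})-h(B_{\ell r})\}^2>0.$$

Single-linkage clustering of the rows of $A^2$ into $K$ groups thus recovers the partition with probability tending to one. Ordering the groups by internal link density recovers the labels. ∎

### A.6. Proofs of the corollaries

For Corollary 1(a), apply (A.4) with $\kappa=1$, local parameter $2t$ and $\psi=\mathbf 1\{\overline J_n^{1/2}\hat\beta\ge t\}$. Since $\Psi_1(2t)=1-2\Phi(-t)$, the two error probabilities sum to at least $2\Phi(-t)-o(1)$.

For Corollary 1(b), consider the test that rejects when $\hat\beta>z_\alpha\mathrm{se}_n$. It has asymptotic level $\alpha$, and its power at $\beta_n=\overline J_n^{-1/2}$ is $\Phi(\beta_n/\mathrm{se}_n-z_\alpha)+o(1)$. Theorem 1 gives $\limsup\beta_n/\mathrm{se}_n\le1$.

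For Corollary 2(a), the prices $G$ and $H$ agree up to a factor $1+o(1)$ by (A.2), and so do the knapsack values. Since $N_cv_c\asymp I_n$ for every class, $\overline J_n/I_n\to1$ exactly when there are feasible points with $y_c/N_c\to1$ for all $c$. This is equivalent to $\liminf M/\mathcal H_n\ge1$.

For Corollary 2(b), both knapsack values are $O(M/L)=o(I_n)$. The ratio is bounded away from one because $N_cv_c\asymp I_n$. If all $\mu_k=\mu$, then $u_c/(u_c+v_c)=2\mu^2/(1+\mu^2)$ in every class. ∎

### A.7. Proof of THEOREM 3

Take $B_n$ from Section A.1. Here $u_c=0$, so Lemma A.2 applies. It remains to compare the conditional laws of the counts given $A$, for $A$ drawn from $\mathbb P_0$. Under $\mathbb P_0$, the counts are independent binomials with success probability $1/2$.

Under $\mathbb P_1$, the law of $x=s$ given $A$ is an Ising law with $g=0$ and

$$Q_{ij}=\operatorname{artanh}\frac{\delta_{ij}(A_{ij}-p_{ij})}{p_{ij}(1-p_{ij})}=c_{ij}(A_{ij}-p_{ij})+O(\rho|\beta_n|^3),$$

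where $c_{ij}=O(\beta_n)$ is constant on classes. The bound of Lei and Rinaldo gives

$$\|Q\|=O_P(|\beta_n|\sqrt{n\rho})+O(n\rho|\beta_n|^3)=o_P(1).$$

Apply Lemma A.3. Symmetry gives $\mathbb Em=0$. For a cluster of size $N$ in which the $m_i$ have average $\bar m$, both $N\bar m^2$ and $N^{-1}\sum m_i^2$ therefore have conditional mean at most $C\|Q\|$.

Given $A$ and $Y$, the counts are independent sums of Bernoulli variables with means $q_i=(1+m_i)/2$. Theorem 1 of Ehm (1991) bounds the total variation distance from such a sum to $\mathrm{Bin}(N,\bar q)$ by

$$\frac{\sum_i(q_i-\bar q)^2}{N\bar q(1-\bar q)}\le\frac{\sum_im_i^2}{N(1-\bar m^2)}.$$

Pinsker's inequality bounds the distance from $\mathrm{Bin}(N,\bar q)$ to $\mathrm{Bin}(N,1/2)$ by $\sqrt{N\bar m^2/2}$. Both bounds tend to zero in probability. Total variation is at most one, so summing over the $\tilde K$ clusters and averaging over $Y$ and $A$ completes the proof. ∎
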